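# Vanishing Gradients in ResNet Adaptive Control: Zero-Weight Traps and the Parity of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual neural networks (ResNets) are used in adaptive control because shortcut connections are expected to keep the gradient from vanishing. This paper asks whether the closed loop preserves that property near zero weights. The analysis covers bias-free tanh ResNets with one hidden layer per block, periodic references, and feedback that is contracting at zero weights. With a scalar adaptation gain, the answer depends on the parity of the state dimension $n$. If $n$ is odd and the error-state correlation matrix is nonsingular, then for all but a discrete set of gains, small random weights escape in logarithmic time, uniformly in depth and width. If $n$ is even, then every such ResNet admits a linear plant and an open set of large, fast references for which this matrix is nonsingular, yet small weights and the gradient converge to zero while the tracking error persists. A plant-independent gain matrix restores escape in every dimension, provided the correlation is nonzero and the network has at least $2n^2$ neurons.

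## I. Introduction

Neural network controllers learn an uncertain drift while the plant is running. Lyapunov-based adaptation laws are available for shallow networks [2], fully-connected deep networks [3], and ResNets [1], [4]. The case made for ResNets in [1] is that shortcut connections [5] keep the product of the block Jacobians near the identity, so that the inner blocks keep adapting. The simulations in [1] support this argument using small random initial weights. However, the gradient has a second factor, which vanishes with the weights. The network therefore contributes only if the adaptation law drives the weights away from zero.

Offline training is well understood in this respect. For shortcuts across two weight layers, the origin is generically a strict saddle of the loss, with depth-independent conditioning [6]. Gradient descent almost surely avoids strict saddles [7], and escape times from small initializations are studied in [8], [9]. Stochastic gradient descent can be attracted to such saddles [10], [11], through the step size or the gradient noise. An adaptation law has neither. With a scalar gain, its linearization at zero weights even preserves volume, so it cannot be linearly attracting.

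Time-varying data are known to destabilize the *desired* weights, both for the MIT rule [12] and for momentum methods [13]. The question here is the opposite one, and it does not appear to have been asked: *can the reference trajectory stabilize the zero weights, and so switch the ResNet off?*

This paper answers the question for the controller of [1] with bias-free, one-hidden-layer tanh blocks, periodic references, and a contracting zero-weight loop.

- In odd dimensions, a nonsingular error-state correlation forces escape for all but a discrete set of scalar gains (Theorem 1).
- In even dimensions this is false for every architecture. Suitable large, fast references make the zero weights robustly asymptotically stable, without leakage or projection (Theorem 2). The drift can even be one that the ResNet represents exactly (Corollary 1).
- Coupling inner and outer weights in the gain matrix of $2n^2$ neurons removes these traps whenever the correlation is nonzero (Theorem 3).

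The linear mechanism resembles the rotating saddle trap [15], and its robustness is an instance of Krein's theory of strong stability [16]. The underlying conserved quantity is the balancedness invariant of [17]. Designing a flow through oscillatory inputs is standard in geometric control [18]. An even-odd distinction due to singular skew-symmetric matrices also occurs in [14, Sec. 9.2], where alternating mini-batches push weights off a saddle. The new elements here are the closed-loop dichotomy, the nonlinear attraction, and the gain design.

*Notation and Preliminaries:* The Euclidean and spectral norms are denoted by $\|\cdot\|$, the supremum over time by $\|\cdot\|_\infty$, and $\|\xi\|_P\triangleq(\xi^\top P\xi)^{1/2}$. The standard basis of $\mathbb R^n$ is $\iota_1,\dots,\iota_n$, the spectral radius is $\operatorname{rad}(\cdot)$, and $J\triangleq\operatorname{diag}(I_n,-I_n)$. Solutions are understood in the sense of Filippov, and differential inequalities hold for almost all time. The letter $K$ denotes positive constants that may change between lines and never depend on the depth or width of the network.

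## II. System Dynamics and Control Design

Consider the system $\dot x=f(x)+u$ on $\mathbb R^n$, with unknown drift $f$, reference $x_d$, and tracking error $e\triangleq x-x_d$.

### A. ResNet Architecture

An *architecture* is a partition of the neurons $\{1,\dots,N\}$ into blocks $\mathcal I_1,\dots,\mathcal I_m$. Neuron $i$ has weight estimates $\theta_i=(v_i,w_i)\in\mathbb R^{2n}$, and $\theta\triangleq(\theta_1,\dots,\theta_N)$. The ResNet is $\Phi^\theta(x)\triangleq\eta_{m+1}$, where

$$\eta_1=x,\qquad \eta_{p+1}=\eta_p+\sum_{i\in\mathcal I_p}v_i\tanh(w_i^\top\eta_p).\tag{1}$$

This is the model of [1] with one hidden layer in each block. Since $\Phi^0(x)=x$, the part of the drift that must be learned is $g(x)\triangleq f(x)-x$.

### B. Control and Adaptation Laws

Let $\Phi'\triangleq\partial\Phi^\theta(x)/\partial\theta$. The laws of [1] are

$$u=\dot x_d-\Phi^\theta(x)-\sigma_ee-\sigma_s\operatorname{sgn}(e),\qquad \dot\theta=\Gamma\Phi'^\top e,\tag{2}$$

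where $\sigma_e>0$, $\sigma_s\ge0$, and $\Gamma$ is positive definite. Here $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_N)$ with $\Gamma_i\in\mathbb R^{2n\times2n}$. The simulations in [1] use $\Gamma=I$.

Define $\lambda_{m+1}=e$ and $\lambda_p=(I+\Xi_p)^\top\lambda_{p+1}$, where $\Xi_p\triangleq\sum_{i\in\mathcal I_p}\operatorname{sech}^2(w_i^\top\eta_p)v_iw_i^\top$. By the chain rule, each neuron $i\in\mathcal I_p$ obeys

$$\dot\theta_i=\Gamma_iG(\theta_i;\lambda_{p+1},\eta_p),\tag{3}$$

where, for $\xi=(v,w)$,

$$G(\xi;E,X)\triangleq\begin{bmatrix}E\tanh(w^\top X)\\ (v^\top E)\operatorname{sech}^2(w^\top X)X\end{bmatrix}.$$

The function $G$ is odd in $\xi$ and satisfies $\|G\|\le\|E\|\|X\|\|\xi\|$. Its derivative at $\xi=0$ is

$$H(E,X)\triangleq\begin{bmatrix}0&EX^\top\\XE^\top&0\end{bmatrix}.$$

The closed-loop error system is

$$\dot e=g(x_d+e)-\sigma_ee-\sigma_s\operatorname{sgn}(e)+h,\qquad h=x-\Phi^\theta(x).\tag{4}$$

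**Assumption 1.** The reference $x_d$ is continuously differentiable and $T$-periodic, $f$ is locally Lipschitz, and there is $c>0$ such that $(x-\tilde x)^\top(g(x)-g(\tilde x))\le(\sigma_e-c)\|x-\tilde x\|^2$ for all $x,\tilde x$.

The set-valued signum is monotone. Hence, two solutions of (4) with inputs $h$ and $\tilde h$ satisfy

$$\tfrac{d}{dt}\|e-\tilde e\|\le-c\|e-\tilde e\|+\|h-\tilde h\|.\tag{5}$$

For $h=0$ the period map is thus a contraction, and (4) has a unique $T$-periodic solution $e_0$, which attracts all others. The closed-loop solution $(e,\theta)=(e_0,0)$, along which $\Phi'=0$, is called *dormant*. Let $x_0\triangleq x_d+e_0$, and define the *correlation matrix*

$$C\triangleq\int_0^Te_0x_0^\top\,dt.$$

**Remark 1.** The batch version of (2) ascends $\theta\mapsto\int_0^Te_0^\top\Phi^\theta(x_0)\,dt$. The Hessian of this function at zero consists of $N$ copies of $\int_0^TH(e_0,x_0)\,dt$, whose eigenvalues are plus and minus the singular values of $C$. Thus, $\det C\ne0$ means that zero is a nondegenerate saddle, and the offline theory predicts escape.

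## III. Stability Analysis

Linearizing (3) at the dormant solution gives

$$\dot\xi=\Gamma_iH(e_0(t),x_0(t))\,\xi.\tag{6}$$

Let $M_i$ be the transition matrix of (6) over $[0,T]$, and let $\mu\triangleq T^{-1}\ln\max_i\operatorname{rad}(M_i)$. The matrix $JH$ is skew-symmetric and $H$ is traceless. Therefore, for any continuous $E$ and $X$ and any scalar $\gamma$, each transition matrix $M$ of $\dot\xi=\gamma H(E,X)\xi$ satisfies

$$M^\top JM=J,\qquad\det M=1.\tag{7}$$

### A. An Escape Criterion

**Lemma 1.** *If $\|\theta\|\le1$, then for all $p$,*

$$\|\eta_p-x\|\le\|\theta\|^2\|x\|,\qquad\|\lambda_p-e\|\le\|\theta\|^2\|e\|,\qquad\|\Phi'\|\le4\|\theta\|\|x\|.$$

*If also $(e,x)$ lies in a fixed bounded set, then $\mathcal G\triangleq\Phi'^\top e$ satisfies*

$$\|\partial_\theta\mathcal G-I_N\otimes H(e,x)\|+\|\partial_x\Phi^\theta-I\|\le K\|\theta\|^2,\qquad\|\partial_{(e,x)}\mathcal G\|\le K\|\theta\|.$$

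*Proof:* Let $a_p\triangleq\sum_{i\in\mathcal I_p}\|\theta_i\|^2$. Then $\|\eta_{p+1}-\eta_p\|\le a_p\|\eta_p\|/2$ and $\|\Xi_p\|\le a_p/2$. The first three bounds follow from $\prod_p(1+a_p/2)-1\le\|\theta\|^2$ and the bound on $G$.

Let $\delta$ denote a first variation. The increments $\delta\eta_{p+1}-\delta\eta_p$ and $\delta\lambda_p-\delta\lambda_{p+1}$ are bounded by $Ka_p\|\delta\eta_p\|+S_p$ and $Ka_p(\|\delta\eta_p\|+\|\delta\lambda_{p+1}\|)+S_p$, respectively, where $S_p=K\sum_{i\in\mathcal I_p}\|\theta_i\|\|\delta\theta_i\|$. The discrete Gronwall and Cauchy-Schwarz inequalities give

$$\|\delta\eta_p-\delta x\|+\|\delta\lambda_p-\delta e\|\le K\|\theta\|\|\delta\theta\|+K\|\theta\|^2(\|\delta x\|+\|\delta e\|).$$

At $(\theta_i;\lambda_{p+1},\eta_p)$, one has $\partial_\xi G=H(e,x)+O(\|\theta\|^2)$ and $\partial_{(E,X)}G=O(\|\theta_i\|)$. Applying the chain rule and summing squares over $i$ yields the remaining bounds. ∎

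**Lemma 2.** *Let Assumption 1 hold and $\mu>0$. Fix $e(0)$ and $\mu'\in(0,\mu)$. There are $r,K>0$ such that, if the entries of $\theta(0)$ are independent and uniform on $[-\epsilon,\epsilon]$, then*

$$\Pr\Big(\sup_{0\le s\le t}\|\theta(s)\|\le r\Big)\le K\epsilon^{-1}\exp(-\mu't)\qquad\forall\,\epsilon,t>0.\tag{8}$$

*The constants depend on the network only through the set of distinct matrices $\Gamma_i$.*

*Proof:* Let $\bar e$ solve (4) with $h=0$ and $\bar e(0)=e(0)$. By (5) and Lemma 1, for small $r$, $\|e-\bar e\|\le Kr^2$ as long as $\|\theta\|\le r$.

Consider two solutions that start at $e(0)$ and remain in $\|\theta\|\le r$. Let $\vartheta_k$ be the difference of their weights at time $kT$, and $d_k$ the distance between their errors. Lemma 1, (5), and Gronwall's inequality give

$$\|\vartheta_{k+1}-\mathcal M_k\vartheta_k\|\le Kr(\|\vartheta_k\|+d_k),\qquad d_{k+1}\le d_k+Kr(\|\vartheta_k\|+d_k).\tag{9}$$

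Here $\mathcal M_k$ is the transition matrix of $\Gamma(I_N\otimes H(\bar e,x_d+\bar e))$ over $[kT,(k+1)T]$. It converges to $\mathcal M\triangleq\operatorname{diag}(M_1,\dots,M_N)$, uniformly in $N$.

Write $\vartheta=\vartheta^u+\vartheta^s$, where $\vartheta^u$ lies in the spectral subspace of $\mathcal M$ for the eigenvalues of modulus $\exp(\mu T)$, and $\vartheta^s$ lies in the complementary spectral subspace. Choosing inner products neuron by neuron gives a norm $|\cdot|$, equivalent to $\|\cdot\|$ uniformly in $N$, such that

$$|\mathcal M\vartheta^u|\ge\alpha_1|\vartheta^u|,\qquad|\mathcal M\vartheta^s|\le\alpha_0|\vartheta^s|,\qquad \alpha_1>\max\{\alpha_0,1,\exp(\mu'T)\}.$$

By (9), there is $k_0$ such that, for $k\ge k_0$ and small $r$, the cone $\max\{|\vartheta^s|,d\}\le|\vartheta^u|$ is invariant, and $|\vartheta^u_{k+1}|\ge\exp(\mu'T)|\vartheta^u_k|$ inside it.

Choose a unit vector $z$, supported on one neuron, such that $\mathcal M_{k_0-1}\cdots\mathcal M_0z$ lies in the first subspace. Suppose $\vartheta_0=sz$. After reducing $r$, (9) places $(\vartheta_{k_0},d_{k_0})$ in the cone, with $|\vartheta^u_{k_0}|\ge|s|/K$. If both solutions remain in the ball until time $kT$, it follows that $|s|\le K\exp(-\mu'kT)$.

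Thus, the surviving initial weights meet each line parallel to $z$ in a set of diameter at most $K\exp(-\mu'kT)$. The projection of $[-\epsilon,\epsilon]^{2n}$ along $z$ has volume at most $K\epsilon^{2n-1}$. Fubini's theorem now yields (8). ∎

By (8), the dormant solution is unstable when $\mu>0$, and the escape time is $O(\ln(1/\epsilon))$ in probability.

### B. Odd State Dimension

**Theorem 1.** *Let $n$ be odd, let Assumption 1 hold, and suppose $\det C\neq0$. There is a set $\mathcal Z\subset(0,\infty)$, with finitely many points in each bounded interval, such that $\mu>0$ for every architecture and every $\Gamma=\gamma I$ with $\gamma\in(0,\infty)\setminus\mathcal Z$. For these gains, the escape estimate (8) holds.*

*Proof:* All $M_i$ equal one matrix $M(\gamma)$, which is entire in $\gamma$ because $e_0$ does not depend on $\gamma$. Let $D(\gamma)\triangleq\det(I-M^2)$. Since $M=I+\gamma\int_0^TH\,dt+O(\gamma^2)$,

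$$D(\gamma)=(-1)^n(2\gamma)^{2n}(\det C)^2+O(\gamma^{2n+1}).$$

Hence, $D$ is a nonzero entire function. Let $\mathcal Z$ be the set of its positive zeros.

By (7), $S\triangleq J(M-M^{-1})=JM-M^\top J$ is skew-symmetric, so $\det S\ge0$ for real $\gamma$. Moreover,

$$D(\gamma)=\det M\,\det(M-M^{-1})=(-1)^n\det S.$$

For odd $n$ and $\gamma\notin\mathcal Z$, this gives $D(\gamma)<0$. The monic polynomial $s\mapsto\det(sI-M^2)$ is then negative at $s=1$, so it has a root larger than one. Therefore $\mu>0$, and Lemma 2 applies. ∎

**Remark 2.** Suppose $g(x)=Ax$ with $A$ invertible, and $\sigma_s=0$. Then $Ax_0=\dot e_0+\sigma_ee_0$, so $z^\top CA^\top z=\sigma_e\int_0^T(z^\top e_0)^2dt$. If this vanishes, then $z^\top Ax_0\equiv0$. Thus, $\det C\ne0$ whenever $x_0$ is persistently exciting.

### C. Even State Dimension

The trap is first constructed for one neuron driven by prescribed signals. For a continuous input $U=(E,X)$ on $[0,1]$, let $F_U$ be the time-one map of $d\xi/d\tau=G(\xi;U(\tau))$. In this subsection, a prime on a function of $\tau$ denotes $d/d\tau$.

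**Lemma 3.** *Let $n$ be even and $A\in\mathbb R^{n\times n}$ invertible. There are a smooth $y:\mathbb R\to\mathbb R^n$ with $y(\tau+\frac12)=-y(\tau)$, and constants $\zeta,r_0,c_0>0$, with the following property. If $\|U-(Ay,y')\|_\infty\le\zeta$, then $\int_0^1EX^\top d\tau$ is nonsingular, and there is a symmetric $P$ with $\frac12I\le P\le2I$ such that*

$$\|F_U(\xi)\|_P\le\|\xi\|_P-c_0\|\xi\|_P^3\qquad\text{whenever }\|\xi\|_P\le r_0.\tag{10}$$

*Proof:* Since $G$ is smooth and odd in $\xi$, variation of constants gives

$$F_U(\xi)=M_U\big(\xi+Q_U(\xi)\big)+O(\|\xi\|^5),\tag{11}$$

uniformly for bounded $U$. Here $M_U$ satisfies (7), $Q_U$ is a homogeneous cubic, and both depend continuously on $U$.

The equation is unchanged by an orthogonal change of $(v,E)$ and an independent orthogonal change of $(w,X)$. By the singular value decomposition, it may thus be assumed that $A=\operatorname{diag}(s_1,\dots,s_n)$ with $s_j>0$. Also, $G(\xi;-U)=G(\xi;U)$, so the second half-period repeats the first. It suffices to define $y$ on $[0,\frac12]$, vanishing near the endpoints.

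*Step 1: Excursions that contract at cubic order.* On a subinterval, let $y=\psi(\tau)\iota_j$, where $\psi$ is a smooth bump that rises from zero and returns to zero, with $\psi'\ne0$ on each flank. Normalize it so that $\beta\triangleq s_j\psi^2/2$ has maximum one. Only the $j$th entries of $v$ and $w$ move. Up to fifth-order terms, they obey

$$v'=\beta'\big(w-\tfrac13\psi'^2w^3\big),\qquad w'=\beta'\big(v-\psi'^2vw^2\big).$$

In the coordinates $a=v+w$ and $b=v-w$, these equations become

$$a'=\beta'\Big[a-\tfrac{\psi'^2}{12}(2a^3-3a^2b+b^3)\Big],\qquad b'=\beta'\Big[-b+\tfrac{\psi'^2}{12}(2b^3-3ab^2+a^3)\Big].$$

The linear part multiplies $a$ by $\exp(\beta)$ and $b$ by $\exp(-\beta)$, so it returns to the identity. Let $\ell_k\triangleq\frac1{12}\int\psi'^2\exp(k\beta)\beta'\,d\tau$. To cubic order, the excursion acts as

$$a\mapsto a-2\ell_2a^3+3\ell_0a^2b-\ell_{-4}b^3,\qquad b\mapsto b+2\ell_{-2}b^3-3\ell_0ab^2+\ell_4a^3.$$

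Write $\psi'^2=\nu_\uparrow(\beta)$ on the rising flank and $\psi'^2=\nu_\downarrow(\beta)$ on the falling flank. Then

$$\ell_k=\tfrac1{12}\int_0^1(\nu_\uparrow-\nu_\downarrow)\exp(k\beta)\,d\beta.$$

Distinct exponentials are linearly independent. Hence, there is a smooth $\nu$, compactly supported in $(0,1)$, whose integrals against $\exp(k\beta)$ are $1,-1,0,0,0$ for $k=2,-2,0,4,-4$.

Start from a symmetric bump, and change its rising speed so that $\nu_\uparrow-\nu_\downarrow$ is a small positive multiple of $\nu$. Rescale time to fit the subinterval, which multiplies all $\ell_k$ by one positive factor. To cubic order, the excursion now acts as

$$(a,b)\mapsto(a-k_ja^3,\;b-k_jb^3),\qquad k_j>0.$$

Perform one excursion for each $j$, on disjoint subintervals. Since $\|\xi\|^2=\frac12\sum_j(a_j^2+b_j^2)$, the resulting input satisfies

$$M_U=I,\qquad\xi^\top Q_U(\xi)<0\quad\forall\,\xi\neq0.\tag{12}$$

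*Step 2: Loops that make the linear part robustly bounded.* On another subinterval, let $y=\kappa z(\tau)$, where $\kappa>0$ is small and $z$ is a smooth loop based at zero with $\oint z\,dz^\top=0$. Put $Z(\tau)\triangleq A\int^\tau z\,dz^\top$. By the Peano-Baker series, the linear part over the full period is

$$M_U=I+2\kappa^4\operatorname{diag}(\Omega_v,\Omega_w)+O(\kappa^6),\qquad\Omega_v=\oint dZ\,Z^\top,\quad\Omega_w=\oint dZ^\top Z.$$

Both $\Omega_v$ and $\Omega_w$ are skew-symmetric, because $Z$ returns to zero.

In the $(z_1,z_2)$ plane, let $z$ traverse the centered circle of radius two once counterclockwise and the centered unit circle four times clockwise. Join the circles to zero along the $z_1$ axis, stopping smoothly at the corners. The signed area is zero, as required. Using $Z_{jj}=s_jz_j^2/2$ and $dZ_{jk}=s_jz_j\,dz_k$, integration by parts gives

$$(\Omega_v)_{12}=\frac{s_1s_2}{2}\oint\big(z_1z_2^2\,dz_2-z_1^2z_2\,dz_1\big)=3\pi s_1s_2,$$

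$$(\Omega_w)_{12}=\frac12\oint\big(s_2^2z_2^3\,dz_1-s_1^2z_1^3\,dz_2\big)=-\frac{9\pi}{2}(s_1^2+s_2^2).$$

These numbers are nonzero and have different moduli. Since $n$ is even, the coordinates split into $n/2$ planes. Run one such loop in each plane, consecutively. Scaling a loop multiplies its two numbers by the fourth power of the scale, so the scales can be chosen to make the spectra of $\Omega_v$ and $\Omega_w$ disjoint.

For small $\kappa$, the Riesz projection of $(M_U-I)/(2\kappa^4)$ around the spectrum of $\Omega_v$ is then close to $\operatorname{diag}(I_n,0)$. Its range $\mathcal E_+$ is $M_U$-invariant, and $J$ is positive definite on it. By (7), the $J$-orthogonal complement $\mathcal E_-$ is also invariant, and $J$ is negative definite on it. For $\xi=\xi_++\xi_-$ with $\xi_\pm\in\mathcal E_\pm$, define

$$\|\xi\|_P^2\triangleq\xi_+^\top J\xi_+-\xi_-^\top J\xi_-.$$

Then $M_U^\top PM_U=P$, and $P\to I$ as $\kappa\to0$.

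*Step 3: Robustness.* By (12) and continuity, $\kappa$ can be fixed so that $\frac12I<P<2I$ and $\xi^\top PQ_U(\xi)<0$ on the unit sphere. For this $\kappa$, the Riesz projection depends continuously on $U$, and (7) holds for every $U$. Hence, the construction of $P$ and these inequalities persist, with a uniform margin, on a neighborhood of the input. On that neighborhood, (11) gives

$$\|F_U(\xi)\|_P^2=\|\xi\|_P^2+2\xi^\top PQ_U(\xi)+O(\|\xi\|^6),$$

which implies (10).

Finally, enlarge the outer circles slightly, remaining inside this neighborhood. Then $\int_0^1yy'^\top d\tau$ is block diagonal with nonzero skew-symmetric $2\times2$ blocks, so $A\int_0^1yy'^\top d\tau$ is nonsingular. Choosing $\zeta$ small completes the proof. ∎

The following theorem realizes this input in the nonsmooth closed loop, with all blocks interacting.

**Theorem 2.** *Let $n$ be even, let $f(x)=x+Ax$ with $A$ invertible, and let $y$ be as in Lemma 3. There is $\rho>0$, depending only on $A$, with the following property. Fix any architecture, any $\Gamma=\gamma I$ with $\gamma>0$, and any $\sigma_e,c$ satisfying the inequality in Assumption 1. For every sufficiently large $R$, every $\sigma_s\in[0,\rho R]$, and*

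$$x_d(t)=R\,y'(t/T),\qquad T=1/(\sqrt\gamma R),$$

*the following statements hold.*

1. *$\det C\ne0$. In particular, $e_0\not\equiv0$.*
2. *The dormant solution is asymptotically stable. If $\max_i\|\theta_i(0)\|\le\rho/R$ and $\|e(0)-e_0(0)\|\le\rho/\sqrt\gamma$, then*
$$\|\theta(t)\|+\|\Phi'(t)\|=O(t^{-1/2}),\qquad e(t)-e_0(t)\to0.$$
*For any other $e(0)$, these limits hold if $\theta(0)$ is small enough.*
3. *Both statements persist under small changes of $\gamma,\sigma_e,\sigma_s$, uniformly small $T$-periodic changes of $x_d$, and changes of $f$ that are small on a sufficiently large ball, provided Assumption 1 continues to hold with the same $c$.*

*Proof:* In this proof, $K$ depends only on $A$. Let $\tau=t/T$ and $\xi_i\triangleq R\theta_i$. Then (3) becomes

$$\xi_i'=G(\xi_i;U_i),\qquad U_i\triangleq(\gamma RT\lambda_{p+1},\ \eta_p/R).$$

Along the dormant solution, every $U_i$ equals $U_0\triangleq(\gamma RTe_0,\ x_0/R)$. Note that $\gamma RT=\sqrt\gamma$.

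*Step 1: The dormant input.* The function $g$ is odd and $x_d(t+T/2)=-x_d(t)$. By uniqueness, $e_0(t+T/2)=-e_0(t)$. Let $\Delta\triangleq\sqrt\gamma e_0-Ay(t/T)$. By (4),

$$\dot\Delta=(A-\sigma_eI)\big(\Delta+Ay(t/T)\big)-\sqrt\gamma\,\sigma_ss(t),\qquad\|s(t)\|\le\sqrt n,$$

where $s$ is a selection of the set-valued signum of $e_0$. Since $\Delta$ changes sign over a half-period, $\|\Delta\|_\infty\le\frac T4\|\dot\Delta\|_\infty$. Therefore,

$$\|\Delta\|_\infty\le\tfrac T4\|A-\sigma_eI\|\big(\|\Delta\|_\infty+\|Ay\|_\infty\big)+\tfrac{\sqrt n\,\sigma_s}{4R}.$$

Also, $x_0/R-y'=e_0/R$. Hence, if $\rho\le\zeta/\sqrt n$ and $R$ is large,

$$\|U_0-(Ay,y')\|_\infty<\zeta.\tag{13}$$

Writing $U_0=(E_0,X_0)$ gives $C=\gamma^{-1}\int_0^1E_0X_0^\top d\tau$. The first statement now follows from Lemma 3.

*Step 2: Attraction.* Let $P$ be the matrix of Lemma 3 for $U_0$, and assume $r_0\le1$. On bounded sets, $\partial_\xi G$ is bounded and $\partial_UG=O(\|\xi\|)$. By Gronwall's inequality, there is $K_1$, depending only on $A$, such that

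$$\|F_U(\xi)-F_{U_0}(\xi)\|_P\le K_1\|U-U_0\|_\infty\|\xi\|_P\tag{14}$$

whenever $\|U-U_0\|_\infty\le1$ and $\|\xi\|_P\le r_0$. Set $c_1\triangleq c_0/(4K_1)$, and reduce $r_0$ so that $3c_0r_0^2\le1$ and $2c_1r_0^2<1$. Increase $R$ until

$$\gamma R^2T>2,\qquad K_2N\gamma T<cc_1/2,\qquad K_2N/R^2<\min\{1,c_1/2\},\tag{15}$$

where $K_2$ exceeds the constants $K$ below. Define

$$d\triangleq\gamma RT\|e-e_0\|,\qquad W_k\triangleq\max\Big\{\max_i\|\xi_i(kT)\|_P^2,\ d(kT)/c_1\Big\}.$$

Suppose $W_k\le r_0^2$, and consider the maximal initial subinterval of $[kT,(k+1)T]$ on which $\|\theta\|\le1$ and $d\le1$. On it, Lemma 1 gives $\|U_i\|\le K$. The bound on $G$ then gives $\|\xi_i\|^2\le KW_k$. Consequently,

$$\|\theta\|^2\le KNW_k/R^2,\qquad\|h\|\le\|\theta\|^2\|x\|\le KNW_k/R.$$

By (5) and (15), $\dot d\le-cd+cc_1W_k/2$, and hence

$$d(t)\le c_1W_k\,\frac{1+\exp(-c(t-kT))}{2}.\tag{16}$$

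Thus $d<1$ and $\|\theta\|<1$, so the subinterval is the entire period. Lemma 1 and (15) further give

$$\|U_i-U_0\|\le d+\frac{d}{\gamma R^2T}+\frac{KNW_k}{R^2}\le2c_1W_k.$$

The function $s\mapsto s-c_0s^3$ is increasing on $[0,r_0]$. Combining (10) and (14) therefore yields

$$\|\xi_i((k+1)T)\|_P\le\sqrt{W_k}\,\big(1-c_0W_k+2K_1c_1W_k\big)=\sqrt{W_k}\,\big(1-\tfrac12c_0W_k\big).$$

Together with (16), this gives

$$W_{k+1}\le W_k(1-c_2W_k),\qquad c_2\triangleq\min\Big\{\frac{c_0}{2},\ \frac{1-\exp(-cT)}{2r_0^2}\Big\}.$$

Hence, $W_k$ is nonincreasing and $W_k\le1/(c_2k)$. The within-period bounds and Lemma 1 now give stability and the stated limits.

The stated initial conditions ensure $W_0<r_0^2$ once $\rho\le\min\{r_0,c_1r_0^2\}/2$. For arbitrary $e(0)$, the solution with $\theta(0)=0$ reaches $W_k<r_0^2$ for some $k$. By (5) and Gronwall's inequality, so do all solutions with sufficiently small $\theta(0)$.

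*Step 3: Persistence.* Keep $R$ and $T$ fixed. Apart from Assumption 1, both conclusions depend on the data only through the strict inequalities (13), (15), and $W_0<r_0^2$. Neither uses linearity or symmetry of the data once (13) is known.

Denote perturbed data by tildes. The original $e_0$ solves the perturbed equation (4) with input

$$h=g(x_0)-\tilde g(\tilde x_d+e_0)+(\tilde\sigma_e-\sigma_e)e_0+(\tilde\sigma_s-\sigma_s)s,$$

which is uniformly small. By (5) and periodicity, $\|\tilde e_0-e_0\|_\infty\le\|h\|_\infty/c$. The strict inequalities therefore persist. ∎

**Corollary 1.** *In Theorem 2, suppose $\sigma_e>\|A\|$ and some block has at least $n$ neurons. Then statements 1 and 2 also hold for a drift $f=\Phi^{\theta^*}$ that the same ResNet represents exactly.*

*Proof:* Take $c=\sigma_e-\|A\|$ and $f(x)=x+\epsilon^{-1}A\tanh(\epsilon x)$, which is one block with $n$ neurons. Set all other weights to zero. This drift satisfies Assumption 1, and it converges to $x+Ax$ on compact sets as $\epsilon\to0$. Apply statement 3. ∎

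**Remark 3.** These results are consistent with [1, Theorem 1]. That theorem requires $\sigma_s$ to dominate the reconstruction error and the Taylor remainder. At $\theta=0$, where $\Phi'=0$, their sum is all of $g$. If its domain contains $\theta=0$, the gain condition therefore forces $\sigma_s>\|g(x_d)\|_\infty$, and then $e_0\equiv0$ without any adaptation. In Theorem 2, $\|g(x_d)\|_\infty=R\|Ay'\|_\infty$, and tracking fails for all $\sigma_s\le\rho R$. Thus, for these plants and small initial weights, no architecture guarantees tracking with less than a fixed fraction of the sliding gain that suffices at zero weights.

## IV. Adaptation Gain Design

The trap relies on (7), which is a consequence of the scalar gain. Since [1] permits any positive-definite $\Gamma$, this structure can be broken without leaving its framework. Suppose $N\ge2n^2$, and select

$$\Gamma_i=\gamma\begin{bmatrix}I_n&B_i\\B_i^\top&I_n\end{bmatrix},\qquad B_i\in\Big\{\pm\tfrac12\iota_j\iota_k^\top:\ 1\le j,k\le n\Big\},\tag{17}$$

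using each of the $2n^2$ matrices at least once. The eigenvalues of $\Gamma$ lie in $[\gamma/2,3\gamma/2]$. The design uses no information about the plant or the reference.

**Theorem 3.** *Let Assumption 1 hold, and let $\Gamma$ be given by (17). For every $n$ and every $\gamma>0$,*

$$\mu\ge\frac{\gamma}{2nT}\max_{j,k}|C_{jk}|.$$

*In particular, the escape estimate (8) holds whenever $C\ne0$.*

*Proof:* Direct computation gives $\operatorname{tr}(\Gamma_iH(e_0,x_0))=2\gamma\,e_0^\top B_ix_0$. For $B_i=\pm\frac12\iota_j\iota_k^\top$, Liouville's formula yields $\det M_i=\exp(\pm\gamma C_{jk})$. Since $\operatorname{rad}(M_i)\ge(\det M_i)^{1/(2n)}$, maximizing over the indices and the sign gives the bound. Lemma 2 then applies. ∎

**Remark 4.** The matrix $C$ does not depend on $\Gamma$. Hence, when $N\ge2n^2$, the design (17) removes every trap constructed in Theorem 2. If $\det C\ne0$, the $2n$ matrices with $j=1$ already give $\mu>0$.

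## V. Conclusion and Future Work

Shortcut connections do not by themselves prevent a vanishing gradient in closed loop. For bias-free, one-hidden-layer tanh blocks under Assumption 1, with a scalar gain and nonsingular correlation, robust attraction to zero weights is possible exactly when the state dimension is even. With at least $2n^2$ neurons, coupling inner and outer weights in the gain matrix excludes it in every dimension.

The results are local in the weights. Theorems 1 and 3 guarantee that adaptation starts, and they do not guarantee tracking. The references in Theorem 2 have an amplitude and frequency that grow with $N$. Future work can determine whether a single reference traps networks of all sizes, and can extend the analysis to biases and to quasi-periodic references such as those simulated in [1].
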